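# Exact Capacity Investment with Demand Learning Is PSPACE-Hard with Two Demand Types and Any Positive Managerial Hurdle

Claude

*Autonomous unpublished manuscript*

We study how far the description of the optimal policy in the capacity investment model of Qi, Ahn, and Sinha (2017) can be improved. In that model a firm learns its demand type, and a managerial hurdle makes each capacity adjustment more expensive than the last. We consider two demand types, independent and identically distributed demands with a monotone likelihood ratio, and no leadtime. With a single adjustment, continuous capacity, and two periods, we show that the beliefs at which the firm adjusts can form any open subset of a fixed interval. We then determine the complexity of the first-period decision when demand is given by histograms, the horizon is written in unary, and all other numbers, including the capacity unit, are written in binary. The decision is PSPACE-complete for every fixed positive hurdle, and it remains PSPACE-hard with continuous capacity. With no hurdle, the discrete-capacity decision is polynomial-time Turing equivalent to #P. Any positive hurdle therefore makes the problem strictly harder, unless $\mathrm P^{\#\mathrm P}=\mathrm{PSPACE}$. These lower bounds concern exact optimality and do not rule out good approximations.

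*Subject classifications:* capacity investment; demand learning; optimal stopping; computational complexity.

*Area of review:* Operations and Supply Chains.

## 1. Introduction

A firm that is unsure of its market can change its capacity now or observe demand a little longer. The choice is delicate when an adjustment today makes tomorrow's adjustment harder to approve. A manager in this position would like a short rule that says, for each belief about demand, whether to act.

Qi, Ahn, and Sinha (2017), henceforth QAS, model this situation through a hurdle $\Delta$ that is added to the unit adjustment cost after every adjustment. With no hurdle, they obtain a control band policy whose thresholds move monotonically with the belief. With a hurdle so large that the firm adjusts only once, they find that the decision can switch several times as high demand becomes more likely. They regard the optimal policy as intractable because the space of beliefs is large, and they turn to heuristics.

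Two questions remain. Can the non-monotone policy be described more precisely? And is it really hard to compute? With two demand types the belief is a single number, so there is no curse of dimensionality. We show that the obstacles are already present in this case, even with stationary demand, a monotone likelihood ratio, and no leadtime.

We first consider a positive hurdle. With one adjustment, continuous capacity, and two periods, the adjustment region can coincide with any prescribed open set on the beliefs between $1/2$ and $2/3$. With $J$ periods, histograms with $O(J)$ cells, and continuous or finely divided capacity, it can have $2^{J-1}$ components. Our main result is that this region can encode any polynomial-space computation. For histogram demand and a capacity unit written in binary, deciding whether to adjust is PSPACE-complete for every fixed $\Delta>0$. Under a standard complexity assumption, even unlimited advance computation cannot produce a compact exact decision rule.

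We then consider the same discrete-capacity problem with no hurdle. Here the control band structure reduces the decision to polynomially many counting problems, and we show that counting is unavoidable. The structural contrast that QAS found between their two scenarios is thus also a contrast between two complexity classes, and the change occurs at $\Delta=0$.

Section 2 discusses related work, and Section 3 states the model. Sections 4 and 5 treat positive and zero hurdles, respectively. Section 6 concludes. All proofs are in the supplement.

## 2. Literature Review

The closest work is QAS, which builds on the invest, stay put, or disinvest policy of Eberly and Van Mieghem (1997). In the single adjustment scenario, Proposition 1 of QAS gives at most one convex adjustment region for each discrete capacity level. They also observe that the region need not be connected when capacity is continuous. Disconnected stopping regions arise in the choice between investment projects as well (Décamps et al. 2006). In a stopping problem with an unknown two-valued drift, Gaitsgori and Karatzas (2026) use a convex cost with oscillating curvature to exhibit several continuation intervals numerically. Our construction also perturbs a convex payoff. It prescribes the region exactly, and it obtains the payoff and the observations from the same pair of demand distributions.

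Papadimitriou and Tsitsiklis (1987) prove that finite-horizon partially observed Markov decision processes are PSPACE-complete. They also show that precomputation is unlikely to help, and our Corollary 1 follows their idea. Their reduction uses a growing number of hidden states. Recent work on multi-environment processes (Brice et al. 2026, Bovy et al. 2026) likewise takes a controlled state space as part of the input. Hązła et al. (2019) obtain PSPACE-hardness for Bayesian reasoning by a network of agents. In our setting one decision maker faces one hidden bit that never changes, and no action affects what is observed.

Counting hardness is known for two-stage stochastic programs (Dyer and Stougie 2006) and single-item inventory control (Halman et al. 2009). Haase and Kiefer (2015) obtain counting hardness for budget problems in Markov chains, and PSPACE-hardness when a controller influences the accumulated cost. Those reductions do not address the capacity model, for which we know of no earlier complexity lower bound.

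Methodologically, we use quantified Boolean formulas (Stockmeyer and Meyer 1973) and the familiar packing of several equations into one subset-sum equation (Karp 1972). The idea that the choices in such formulas can be made unique appears in Aida et al. (2004). Our contribution is to make the firm's choice between adjusting and waiting carry out the resulting computation.

## 3. General Model

We use the model of QAS with $J$ periods of unit length, no leadtime, and two demand types, low ($i=0$) and high ($i=1$). Given the type, demands are independent with density $f_i$ and distribution function $F_i$. Throughout, the likelihood ratio $f_1/f_0\in[0,\infty]$ is nondecreasing where it is defined. We write $\pi$ for the probability of the high type and $r=\pi/(1-\pi)$ for the odds.

In each period the firm chooses its capacity $\mu$ and then observes the demand $X$. Revenue does not depend on the policy, so we omit it. The expected operating profit is

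$$
h(\pi,\mu)=(1-\pi)h_0(\mu)+\pi h_1(\mu),\qquad h_i(\mu)=-c_1E_i(X-\mu)^+-c_0\mu ,
$$

where $c_1>c_0>0$ are the outsourcing and overhead costs. After $\nu$ earlier adjustments, moving from $\mu$ to $\mu'$ costs

$$
(c_a+\Delta\nu)(\mu'-\mu)^++(\gamma_a+\Delta\nu)(\mu-\mu')^+,\qquad c_a,\gamma_a\ge0 .
$$

The hurdle $\Delta$ is a nonnegative rational number or $\infty$. The value $\infty$ denotes the single adjustment scenario. Capacity starts at $\mu_0$ and lies either in $\mathbb R_+$ or in the grid $\delta\mathbb Z_+$.

Let $L^a(\pi)$ be the supremum of expected total profit over policies that change capacity in period 1. Let $L^s(\pi)$ be the supremum over policies that stay put in period 1. The *adjustment region* is

$$
S=\{\pi:L^a(\pi)>L^s(\pi)\}.
$$

**Definition 1.** An instance of $\mathrm{ADJUST}(\Delta)$ consists of the horizon $J$, two histograms $f_0,f_1$, the costs, the capacity unit $\delta>0$, an initial capacity on the grid, and a prior $\pi$. A histogram is a piecewise constant density with finitely many cells, listed explicitly. The horizon is written in unary, and all other numbers are rationals written in binary. The question is whether $\pi\in S$. The *continuous version* allows every capacity in $\mathbb R_+$.

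PSPACE is the class of problems solvable with polynomial memory. The class #P consists of counting problems such as counting the inputs accepted by a Boolean circuit, which is complete for the class (Valiant 1979). Problems solvable in polynomial time with a counting oracle form the class $\mathrm P^{\#\mathrm P}$. It is contained in PSPACE, and the inclusion is believed to be strict.

## 4. Capacity Investment with a Positive Managerial Hurdle

We begin with a family of instances in which adjusting and waiting are exactly tied on a range of beliefs in every period but the last. Small changes to the low-type distribution then break these ties as we choose.

### 4.1. Shape of the Optimal Policy

Let $n=J-1\ge1$. Fix $r_0>0$ and multipliers $1\le\lambda_1\le\dots\le\lambda_K\le1+1/(2n)$, and put

$$
\kappa=\frac1{10J},\qquad \ell=80J,\qquad \omega=\frac1{\sum_k\lambda_k},\qquad R_t=r_0\ell^t,\qquad R=2R_n. \tag{1}
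$$

We call a differentiable function $d:[1,2]\to[0,\kappa/4]$ *admissible* if both $|d'|$ and the Lipschitz constant of $d'$ are at most $\kappa/4$. Given admissible $d_0,\dots,d_n$, define

$$
D_n=d_n,\qquad D_t(y)=\min\Big\{d_t(y),\ \omega\sum_{k=1}^KD_{t+1}(y\lambda_k)\Big\}\quad\text{for }1\le y\le2\lambda_K^{t-n}. \tag{2}
$$

**Lemma 1 (Prescribing the value of waiting).** *Let $d_0,\dots,d_n$ be admissible. Let $c_1\ge4(1+R)/3$, $c_0=c_1-1$, $c_a=\gamma_a=0$, $\mu_0=1$, and $\Delta\ge JR$, and let capacity be continuous. There are bounded densities $f_0,f_1$ with bounded support and a monotone likelihood ratio such that, at prior odds $r=r_0y$ with $1\le y\le2\lambda_K^{-n}$,*

$$
L^a-L^s=\frac{r_0}{1+r}\Big[\omega\sum_{k=1}^KD_1(y\lambda_k)-d_0(y)\Big]. \tag{3}
$$

*If the data are rational and the $d_t$ are piecewise quadratic, then $f_0,f_1$ are histograms computable in polynomial time. Their number of cells is linear in $K$ plus the total number of pieces.*

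Each observation in these instances either reveals the low type or multiplies the odds by roughly $\ell$. The size of the odds therefore records the date, which lets one stationary distribution offer a different adjustment payoff in each period. The function $d_t$ is the amount by which that payoff falls short of a tie. Our first application needs only two periods.

**Proposition 1 (Arbitrary adjustment regions).** *For every open set $O\subset(0,1)$, there is a two-period, single adjustment instance with continuous capacity and bounded demand densities with the following property. For $\pi\in[1/2,2/3]$, adjusting is strictly optimal exactly when $\pi\in O$, and staying put is strictly optimal exactly when $\pi\notin\overline O$.*

In the single adjustment scenario $L^a$ and $L^s$ are continuous, so $S$ is open. On this interval of beliefs, nothing more can be said about its shape. For example, the decision can reverse infinitely often, or staying put can be optimal precisely on a Cantor set.

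The densities in Proposition 1 need not have a short description. The next result shows that small histograms already produce very many reversals.

**Proposition 2 (Exponentially many reversals).** *For every $\Delta>0$ and $J\ge3$, there is a $J$-period instance with $O(J)$ histogram cells, together with $2^J$ increasing priors, at which staying put and adjusting are strictly optimal in turn. Hence $S$ has at least $2^{J-1}$ components. Capacity can be continuous or lie on a sufficiently fine grid.*

### 4.2. Complexity of the Optimal Policy

A region with many components might still be easy to recognize. Our main result shows that recognizing it is as hard as any polynomial-space computation.

**Proposition 3 (Complexity: Positive hurdle).** *Fix $\Delta\in(0,\infty]$ and a language $\mathcal L\in\mathrm{PSPACE}$. For every $N\ge1$, one can construct in time polynomial in $N$ a histogram instance with $c_0=1$, $c_1=2$, and $c_a=\gamma_a=0$, together with a polynomial-time computable increasing map $z\mapsto\pi(z)$ on $\{0,\dots,2^N-1\}$, such that:*

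*(i) If the $N$-bit expansion of $z$ is in $\mathcal L$, staying put is strictly optimal at $\pi(z)$.*

*(ii) Otherwise, adjusting is strictly optimal at $\pi(z)$.*

*This holds for continuous capacity and for a grid whose unit has polynomial bit length. The problem $\mathrm{ADJUST}(\Delta)$ is PSPACE-complete, and its continuous version is PSPACE-hard.*

In the proof, the digits of the belief store an input and a sequence of Boolean choices. Taking an expectation adds the values of two alternatives. The option to adjust turns a sum $v+v'$ into $(v+v'-1)^+$, which is a logical conjunction. These two operations suffice to evaluate quantified Boolean formulas.

The input $z$ enters only through the prior. We therefore obtain a bound that survives any amount of advance computation.

**Corollary 1 (No compact decision rule).** *Fix $\Delta>0$. Suppose every histogram instance has, for every $b$, a Boolean circuit that decides membership in $S$ for all priors of at most $b$ bits, with size bounded by a fixed polynomial in $b$ and the instance size. Then every language in PSPACE has polynomial-size circuits.*

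In the single adjustment scenario, a fine choice of capacity is essential to Proposition 3 unless $\mathrm P^{\#\mathrm P}=\mathrm{PSPACE}$. Let $\bar\mu$ be the first grid point strictly above $\mu_0$ and both demand supports.

**Proposition 4 (Complexity: Few capacity levels).** *On instances for which $\bar\mu/\delta$ is polynomially bounded, $\mathrm{ADJUST}(\infty)$ is in $\mathrm P^{\#\mathrm P}$.*

This is the computational content of the convexity in Proposition 1 of QAS. Each capacity level accounts for one interval of beliefs, so the policy has a short description when there are few levels.

## 5. Capacity Investment with No Managerial Hurdle

When $\Delta=0$, adjusting today does not raise the price of adjusting later. The instances of Proposition 3 then become trivial, because all their adjustments are free. With general proportional adjustment costs the problem remains hard, and its complexity is exactly that of counting.

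**Proposition 5 (Complexity: No hurdle).** *The problem $\mathrm{ADJUST}(0)$ is in $\mathrm P^{\#\mathrm P}$. It is #P-hard under polynomial-time Turing reductions, even when $\delta=\mu_0=1$ and $\gamma_a=0$.*

The upper bound uses the structure in Propositions 4 and 5 of QAS. Each unit of capacity is governed by two belief thresholds per period, and a counting oracle locates them by binary search. The lower bound shows that no further structural result can remove the need for counting.

Together with Proposition 3, this shows that $\mathrm{ADJUST}(\Delta)$ for a fixed $\Delta>0$ reduces to $\mathrm{ADJUST}(0)$ in polynomial time only if $\mathrm P^{\#\mathrm P}=\mathrm{PSPACE}$.

## 6. Conclusions

We have examined the capacity investment model with two demand types, stationary demand, and no leadtime. With one adjustment and continuous capacity, the adjustment region can be any open set on an interval of beliefs. For histogram demand and a capacity unit written in binary, the exact first-period decision is PSPACE-complete at every positive hurdle and equivalent to counting at zero hurdle.

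These are worst-case results. The distributions are designed for the purpose, and in Proposition 3 both the prior of the high type and the profit margins are exponentially small. The results therefore do not exclude algorithms with additive error $\varepsilon$ whose running time is polynomial in $1/\varepsilon$. We leave open how many reversals can occur for standard families such as Poisson or gamma demand, and whether a finite positive hurdle gives PSPACE-hardness with only a few capacity levels.

# Supplement Materials

## EC.1. Construction of the demand distributions

**Proof of Lemma 1.** We build a convex function $u$, realize it as the one-period gain from adjusting, and then solve the dynamic program.

*Step 1: The gain function.* Put $m_t=J-t$, $\rho=\omega\sum_k\lambda_k^2$, and $\kappa_t=\kappa\rho^{n-t}$. Since $1\le\rho\le\lambda_K$ and $\lambda_K^n<2$, we have $\kappa\le\kappa_t\le2\kappa$. For $0\le t\le n$ and $1\le y\le2$, define

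$$
\phi_t(y)=y+\kappa_ty^2-d_t(y),\qquad u(R_ty)=\frac{R_t}{m_t}\phi_t(y). \tag{EC.1}
$$

By admissibility, the difference quotients of $\phi_t'$ lie in $[\kappa,5\kappa]$, and

$$
y\le\phi_t(y)\le(1+9\kappa)y,\qquad \phi_t'\le1+9\kappa<2,\qquad \phi_t'(1)-\phi_t(1)\ge\kappa/2 .
$$

Set $u(0)=u'(0)=0$. It remains to fill the gaps $[0,R_0]$ and $[2R_t,R_{t+1}]$ for $t<n$. We claim that, on each gap, the chord slope lies strictly between the left and right endpoint derivatives.

On the first gap the claim reads $0<\phi_0(1)/m_0<\phi_0'(1)/m_0$, which holds. On $[2R_t,R_{t+1}]$, the tangent at the left endpoint satisfies

$$
u(2R_t)+u'(2R_t)(R_{t+1}-2R_t)\le\frac{(1+9\kappa)R_{t+1}}{m_t}<\frac{R_{t+1}}{m_{t+1}}\le u(R_{t+1}),
$$

because $1+9\kappa<1+1/J<m_t/m_{t+1}$. The tangent at the right endpoint, evaluated at $2R_t$, equals

$$
\frac{R_t}{m_{t+1}}\Big[2\phi_{t+1}'(1)-\ell\big(\phi_{t+1}'(1)-\phi_{t+1}(1)\big)\Big]\le\frac{R_t}{m_{t+1}}\Big(4-\frac{\ell\kappa}2\Big)=0<u(2R_t).
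$$

These two inequalities prove the claim.

On a gap with endpoint derivatives $a<b$ and chord slope $c$, let $u'$ rise linearly from $a$ to $c$ over the fraction $(b-c)/(b-a)$ of the gap, and from $c$ to $b$ over the remainder. Its average is $c$, so the endpoint values match. We obtain a $C^1$ function on $[0,R]$ whose derivative is increasing and bi-Lipschitz, with $u'(R)<2$.

*Step 2: The demand distributions.* Put $p=\omega/\ell$, so that $Kp\le1/\ell<1/4$. On the cell $(k+2,k+3]$, which we call *signal $k$*, let $f_0=p$ and $f_1=\omega\lambda_k$. These $K$ cells carry all the mass of the high type. On $[0,3]$ define

$$
F_0(x)=\frac x{c_1}\quad(0\le x\le1),\qquad F_0\big(1+u'(r)\big)=\frac{1+r}{c_1}\quad(0\le r\le R),
$$

and continue linearly to $F_0(3)=1-Kp$. This is possible because $1+u'(R)<3$ and $(1+R)/c_1\le3/4$.

Both densities are bounded. The likelihood ratio is $0$ on $[0,3]$ and $\ell\lambda_k$ on signal $k$, so it is nondecreasing. If the $d_t$ are piecewise quadratic, then $u'$ and $F_0$ are piecewise linear. The formulas above then give the claims about histograms.

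For every $\mu$ we have $h_i'(\mu)=1-c_1F_i(\mu)$. Hence, for $\mu\le3$,

$$
(1+r)\,\partial_\mu h(\pi,\mu)=1+r-c_1F_0(\mu). \tag{EC.2}
$$

For $r\in[0,R]$, the concave function $h(\pi,\cdot)$ is therefore maximized at $1+u'(r)$. This point lies in $I=[1,1+u'(R)]$. The function

$$
r\mapsto\max_{\mu\in I}\big\{h_0(\mu)-h_0(1)+r(\mu-1)\big\}
$$

is continuous and convex, vanishes at $0$, and has $u'(r)$ as a subgradient at each $r\in[0,R]$. It thus equals $u$. Since $h_1(\mu)-h_1(1)=\mu-1$ on $I$, we obtain

$$
(1+r)\big[\max_\mu h(\pi,\mu)-h(\pi,1)\big]=u(r). \tag{EC.3}
$$

*Step 3: A second adjustment does not help.* From the stated priors, the odds stay in $[0,R]$ throughout periods $1,\dots,J$. At these odds, (EC.2) gives $|\partial_\mu h|\le R$ on $I$. Write $\hat\mu$ for the projection of $\mu$ onto $I$.

Consider any policy and a sample path with beliefs $\pi_j$ and capacities $\mu_j$. Suppose the first adjustment occurs in period $s$ and the later adjustments have total size $v$. For $j\ge s$,

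$$
h(\pi_j,\mu_j)\le h(\pi_j,\hat\mu_j)\le h(\pi_j,\hat\mu_s)+Rv .
$$

The later adjustments cost at least $\Delta v\ge JRv$. Moving to $\hat\mu_s$ in period $s$ and holding that level is therefore at least as good. It follows that $L^s$ is the same as in the single adjustment scenario. It also follows that $L^a=J\max_\mu h(\pi,\mu)$, attained by moving to $1+u'(r)\ne1$.

*Step 4: The dynamic program.* Suppose the firm has made $t$ observations and no adjustment, and its odds are $r$. Let $U_t(r)$ be $1+r$ times its optimal expected gain over holding capacity $1$ to the end. We have $U_t(0)=0$. By (EC.3) and Bayes' rule,

$$
U_n=u,\qquad U_t(r)=\max\Big\{m_tu(r),\ p\sum_kU_{t+1}(r\ell\lambda_k)\Big\}. \tag{EC.4}
$$

We claim that $U_t(R_ty)=R_t[y+\kappa_ty^2-D_t(y)]$. For $t=n$ this is (EC.1). If it holds for $t+1$, then $pR_{t+1}=\omega R_t$ shows that the two terms in (EC.4) are

$$
R_t\big[y+\kappa_ty^2-d_t(y)\big]\qquad\text{and}\qquad R_t\Big[y+\kappa_ty^2-\omega\sum_kD_{t+1}(y\lambda_k)\Big].
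$$

Taking their maximum proves the claim. At $t=0$ their difference is $(1+r)(L^a-L^s)$, which gives (3). □

**Proof of Proposition 1.** Apply Lemma 1 with $n=K=\lambda_1=r_0=1$, $c_1=428$, and $\Delta=\infty$. The range $y\in[1,2]$ corresponds to $\pi\in[1/2,2/3]$, and $L^a-L^s$ has the sign of $d_1(y)-d_0(y)$.

Let $O_+=\{y\in(0,3):y/(1+y)\in O\}$ and $O_-=(0,3)\setminus\overline{O_+}$. On each component $(\alpha,\beta)$ of $O_\pm$, put $\zeta(y)=\pm(y-\alpha)^3(\beta-y)^3$, and put $\zeta=0$ elsewhere. Each piece, extended by zero, has $C^2$ norm at most an absolute constant times $\beta-\alpha$. These lengths sum to at most $3$, so $\zeta$ is $C^2$.

For small $\varepsilon>0$, the functions $d_1=\kappa/8$ and $d_0=\kappa/8-\varepsilon\zeta$ are admissible. Their difference has the required signs. □

## EC.2. Proofs for a positive managerial hurdle

### EC.2.1. Encoding a computation

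A *program* consists of integers $w_1,\dots,w_n,T$ and bits $\theta_0,\dots,\theta_{n-1}$, with $n\ge2$ and $\theta_0=0$. Given an integer input $z$, it assigns values to bit strings $b$ of length $t\le n$ by

$$
v_n(b)=\mathbf 1\Big\{z+\sum_kw_kb_k=T\Big\},\qquad v_t(b)=\big(v_{t+1}(b,0)+v_{t+1}(b,1)-\theta_t\big)^+ .
$$

Its output is $v_0$.

**Lemma EC.1 (Programs for PSPACE).**

*(i) Given a Boolean circuit, one can compute in polynomial time an integer affine form $E$ in its input bits and some auxiliary bits with the following property. Each accepted input has exactly one extension satisfying $E=0$, and each rejected input has none.*

*(ii) Given $\mathcal L\in\mathrm{PSPACE}$ and $N\ge1$, one can construct in time polynomial in $N$ a program whose output, for each $0\le z<2^N$, is $1$ if the $N$-bit expansion of $z$ is in $\mathcal L$ and $0$ otherwise.*

**Proof.** (i) Write the circuit with NAND gates. For a gate with inputs $\alpha,\beta$, introduce an output bit $g$ and a slack bit $s$, and require

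$$
\alpha+\beta+2g-s-2=0 .
$$

For each $(\alpha,\beta)$ this equation has exactly one solution, and in it $g=\mathrm{NAND}(\alpha,\beta)$. Add the equation $g-1=0$ for the final gate.

Call the left sides $E_1,E_2,\dots$, and put $E=\sum_j4^{j-1}E_j$. Since $|E_j|\le3$, repeated reduction modulo $4$ shows that $E=0$ exactly when every $E_j=0$.

(ii) Every language in PSPACE reduces in polynomial time to the truth of quantified Boolean formulas (Stockmeyer and Meyer 1973). Pad the quantifier prefix to a fixed alternating one. Let the circuit $\psi(x,\xi)$ run the reduction on $x\in\{0,1\}^N$ and evaluate the quantifier-free part at $\xi$. Then

$$
x\in\mathcal L\iff Q_1\xi_1\cdots Q_m\xi_m\ \psi(x,\xi).
$$

Let $\tau_i$ be the truth value that remains after $x,\xi_1,\dots,\xi_i$ are fixed.

Introduce bits $q_i^0,q_i^1$ as guesses for the two possible values of $\tau_i$, and put $e_0=1$ and $e_i=q_i^{\xi_i}$. *Test $i$* requires $e_{i-1}=q_i^0\vee q_i^1$ if $Q_i=\exists$, and $e_{i-1}=q_i^0\wedge q_i^1$ if $Q_i=\forall$. Apply part (i) to the circuit that checks all $m$ tests and $e_m=\psi(x,\xi)$.

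Let $\operatorname{int}(x)$ be the integer with expansion $x$. The program's equation is

$$
z-\operatorname{int}(x)+2^NE=0 .
$$

Since $|z-\operatorname{int}(x)|<2^N$, it holds exactly when $x$ encodes $z$ and $E=0$. Order the bits as

$$
x;\quad q_1^0,q_1^1,\xi_1;\quad\dots;\quad q_m^0,q_m^1,\xi_m;\quad\text{auxiliary bits}.
$$

Set $\theta_t=1$ when bit $t+1$ is some $\xi_i$, and $\theta_t=0$ otherwise.

We claim that the value of a string ending at $\xi_i$, or at $x$ when $i=0$, is

$$
\mathbf 1\{x\text{ encodes }z,\ \text{tests }1,\dots,i\text{ pass, and }e_i=\tau_i\}.
$$

For $i=m$, this follows by summing over the auxiliary bits. Suppose it holds for $i$. The value just before $\xi_i$ is the conjunction of the two values after it. It equals $1$ exactly when $x$ encodes $z$, tests $1,\dots,i$ pass, and both guesses $q_i^0,q_i^1$ are correct. Exactly one pair of guesses is correct, and for that pair test $i$ says $e_{i-1}=\tau_{i-1}$. Summing over the four pairs proves the claim for $i-1$.

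Summing the case $i=0$ over $x$ gives the stated output. □

We next store such an equation in the firm's belief. Given $w_1,\dots,w_n,T$ and $N\ge0$, put

$$
M=4\Big(2^N+|T|+n\sum_k|w_k|\Big),\qquad H=M(n+1)^{n+1},\qquad \eta=\frac1{4H^2},\qquad C_t=M\sum_{k=1}^t(n+1)^k .
$$

We use $K=2n$ signals $(k,b)$, where $1\le k\le n$ and $b\in\{0,1\}$, with

$$
a_{k,b}=M(n+1)^k+bw_k>0,\qquad \lambda_{k,b}=1+\eta a_{k,b}. \tag{EC.5}
$$

The multipliers lie in $[1,1+1/(2n)]$. Their demand cells are arranged in increasing order of the multiplier.

Start at $y=1+\eta z$, where $0\le z<2^N$, and multiply by the multipliers of at most $n$ signals. The *label* of this sequence is the integer $i=z+\sum a_{k,b}$, where the sum runs over its signals. We have $0\le i\le H$. Since $e^x\le1+x+x^2$ on $[0,1]$, the resulting $y$ satisfies

$$
1+\eta i\le y\le e^{\eta i}\le1+\eta\big(i+\tfrac14\big)\le2 . \tag{EC.6}
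$$

**Lemma EC.2 (Running a program).** *Fix $\Delta>0$. Given $N$ and a program whose outputs on $0\le z<2^N$ lie in $\{0,1\}$, one can construct a histogram instance with $c_0=1$, $c_1=2$, $c_a=\gamma_a=0$, $J=n+1$, and $O(J)$ cells, in time polynomial in $N$ and the program size. At prior odds $r_0(1+\eta z)$, staying put is strictly optimal if the output is $1$, and adjusting is strictly optimal if it is $0$. Capacity can be continuous or lie on a grid whose unit has polynomial bit length.*

**Proof.** Use the signals (EC.5), and choose $r_0$ so that $R=\min\{1/2,\Delta/J\}$. The conditions of Lemma 1 on $c_1$ and $\Delta$ then hold with $c_1=2$.

Define the nondecreasing $C^1$ function

$$
\sigma(x)=\begin{cases}0,&x\le-\frac12,\\ 8(x+\frac12)^2,&-\frac12\le x\le-\frac14,\\ 1-8x^2,&-\frac14\le x\le0,\\ 1,&x\ge0.\end{cases}
$$

Its derivative is at most $4$ and is $16$-Lipschitz. For integers $\alpha\le\beta$, put

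$$
P_{\alpha,\beta}(y)=\sigma\Big(\frac{y-1}\eta-\alpha\Big)-\sigma\Big(\frac{y-1}\eta-\beta-1\Big).
$$

This function takes values in $[0,1]$ and increases when the interval $[\alpha,\beta]$ is enlarged. By (EC.6), it equals $\mathbf 1\{\alpha\le i\le\beta\}$ at a sequence with label $i$.

Set $B_n=\varepsilon_n=\kappa\eta^2/256$ and $\varepsilon_t=\omega\varepsilon_{t+1}$ for $t<n$, and define

$$
B_t=2\omega B_{t+1}-\theta_t\varepsilon_t\quad(1\le t<n),\qquad B_0=2\omega B_1-\varepsilon_0/2 .
$$

Since $2\omega\le1$, induction gives $\varepsilon_t\le B_t\le B_n$. Let

$$
d_t=B_tP_{C_t-M/4,\,C_t+M/4}\quad(t<n),\qquad d_n=B_n\big(P_{C_n-M/4,\,C_n+M/4}-P_{C_n+T,\,C_n+T}\big).
$$

Each $d_t$ lies in $[0,B_n]$ and involves at most four translates of $\sigma$. Thus $|d_t'|\le16B_n/\eta$, and $d_t'$ has Lipschitz constant at most $64B_n/\eta^2=\kappa/4$. The $d_t$ are therefore admissible, and each has a bounded number of quadratic pieces. From (2), $0\le D_t\le d_t$.

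Call a sequence *regular* if it has the form $(1,b_1),\dots,(t,b_t)$. Its label is $C_t+z+\sum_{k\le t}w_kb_k$, which is within $M/4$ of $C_t$. We claim that, at a regular sequence,

$$
D_t=B_t-\varepsilon_tv_t(b_1,\dots,b_t),\qquad 1\le t\le n. \tag{EC.7}
$$

For $t=n$ this is the definition of $d_n$. Suppose it holds for $t+1$, and append a signal $(k,b')$ to a regular sequence of length $t\ge0$. If $k\ne t+1$, the new label differs from $C_{t+1}$ by at least $M-M/4$. Then $d_{t+1}=0$, and hence $D_{t+1}=0$. Only the two regular extensions contribute to the sum in (2), so

$$
\omega\sum_{k,b'}D_{t+1}(y\lambda_{k,b'})=2\omega B_{t+1}-\varepsilon_t\big(v_{t+1}(b,0)+v_{t+1}(b,1)\big).
$$

For $t\ge1$, taking the minimum with $d_t=B_t$ gives (EC.7). For $t=0$, substitution into (3) gives

$$
L^a-L^s=\frac{r_0\varepsilon_0}{1+r}\Big(\frac12-v_0\Big).
$$

This proves the continuous case, with $|L^a-L^s|\ge r_0\varepsilon_0/4$. All numbers in the construction have polynomial bit length.

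For the grid, let $\delta$ be the largest negative power of two with $J\delta<r_0\varepsilon_0/4$. Restricting capacity cannot raise $L^a$ or $L^s$. Both continuous values are attained by policies with at most one adjustment, and that adjustment is upward. Rounding its target up to the grid loses at most $Jδ$, because $|\partial_\mu h|\le1$. The sign of $L^a-L^s$ is therefore unchanged. □

### EC.2.2. Proofs of the lower bounds

**Proof of Proposition 2.** Take $n=J-1$, $N=J$, $w_k=-2^k$, $T=0$, and every $\theta_t=0$. The output is the number of solutions of $z=\sum_{k=1}^n2^kb_k$. For $0\le z<2^J$, this number is $1$ when $z$ is even and $0$ when $z$ is odd. Apply Lemma EC.2. □

**Proof of Proposition 3.** Lemmas EC.1 and EC.2 give (i) and (ii). As PSPACE is closed under complement, both versions of the problem are PSPACE-hard.

For membership of the grid version, note that truncating capacities at $\bar\mu$ does not lower operating profit. It also does not increase the sizes or the running count of adjustments. We may thus restrict capacity to $[0,\bar\mu]$. An observation matters only through its cell in the common refinement of the two histograms.

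Evaluate the dynamic program depth first, looping over capacity levels and cells, and weight each value by the probability of its history. Each weighted value is a sum of terms consisting of a prior probability, a product of at most $J$ cell probabilities, and a type-specific profit or adjustment cost at grid points. These terms have a common denominator of polynomial length, and their sum has magnitude at most exponential in the input size. The recursion has depth $J$, so it uses polynomial space. □

**Proof of Corollary 1.** For $\mathcal L\in\mathrm{PSPACE}$ and input length $N$, take the instance of Proposition 3. Compose its assumed circuit with a circuit for $z\mapsto\pi(z)$, and negate the output. □

## EC.3. Proofs of the counting bounds

**Proof of Proposition 5.** We first recall the marginal form of the control band policy. For $k\ge1$, put

$$
g_k(\pi)=\frac{h(\pi,k\delta)-h(\pi,(k-1)\delta)}\delta,\qquad \langle x\rangle=\min\{\max\{x,-\gamma_a\},c_a\}.
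$$

With $\Pi'$ denoting the next posterior, define

$$
A^k_{J+1}=0,\qquad A^k_j(\pi)=g_k(\pi)+E\big[\langle A^k_{j+1}(\Pi')\rangle\mid\pi\big]. \tag{EC.8}
$$

Since $g_k$ is nonincreasing in $k$, so is $A_j^k$.

Suppose the value-to-go in period $j+1$ has increments $\delta\langle A^k_{j+1}\rangle$ in the starting capacity. Then operating with unit $k$ in period $j$ adds $\delta A^k_j$ before adjustment costs. It is optimal to add the missing units with $A_j^k>c_a$ and remove the installed units with $A_j^k<-\gamma_a$. The value-to-go in period $j$ then has increments $\delta\langle A^k_j\rangle$, which completes the induction. Thus, for $\mu_0=k_0\delta$,

$$
\pi\in S\iff A_1^{k_0+1}(\pi)>c_a\quad\text{or}\quad\big(k_0\ge1\text{ and }A_1^{k_0}(\pi)<-\gamma_a\big). \tag{EC.9}
$$

*Upper bound.* Under a monotone likelihood ratio, $g_k$ is nondecreasing in $\pi$. The posterior is nondecreasing in the prior and in the observation, and the observation increases stochastically with the prior. Induction in (EC.8) shows that $A_j^k$ is nondecreasing in $\pi$.

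Consider the finite numbers among the prior odds and the likelihood ratios of the cells. Let $Q$ be a common denominator for them and $Q'$ a positive integer upper bound. The sets

$$
\Lambda_j=\{i/Q^j:0\le i\le(QQ')^j,\ i\in\mathbb Z\}\cup\{\infty\}
$$

have elements of polynomial bit length. The prior odds lie in $\Lambda_1$, and Bayes' rule maps $\Lambda_j$ into $\Lambda_{j+1}$.

Fix one of the units $k$ in (EC.9). For $j=J,\dots,1$, we locate by binary search the upper segment of $\Lambda_j$ on which $A_j^k>c_a$ and the lower segment on which $A_j^k<-\gamma_a$. This requires evaluating $A_j^k$ at polynomially many points once the later segments are known.

Let $s$ be the first period after $j$ in which the odds lie in one of those segments, with $s=J+1$ if there is none. Let $\chi$ be $c_a$, $-\gamma_a$, or $0$ for the upper segment, the lower segment, or neither. Unrolling (EC.8) and conditioning on the type gives

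$$
A_j^k(\pi)=(1-\pi)E_0\big[(s-j)g_k(0)+\chi\big]+\pi E_1\big[(s-j)g_k(1)+\chi\big].
$$

Each expectation is a sum over cell sequences. After multiplication by a common denominator of polynomial length, its terms are integers computable in polynomial time. The positive and negative parts of this sum are #P functions. Hence (EC.9) can be decided in $\mathrm P^{\#\mathrm P}$.

*Lower bound.* Given a circuit, Lemma EC.1(i) yields an equation $\sum_{k=1}^nw_kb_k=T$, with $n\ge2$, that has as many solutions as the circuit has accepted inputs. We count these solutions using an oracle for $\mathrm{ADJUST}(0)$.

Use the signals (EC.5) with $N=z=0$, and the constants (1) with $J=n+1$ and $R=1$. Give the signal cells the same probabilities as in Step 2 of Section EC.1. Spread the remaining low-type mass $q=1-2np$ uniformly on $[0,1]$. Take prior odds $r_0$, $\delta=\mu_0=1$, and $\gamma_a=0$. For rational parameters $\beta\in(0,Jr_0]$ and $r^*\in[R_n,2R_n]$, set

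$$
c_1=\frac{2(1+\beta)}q,\qquad c_0=c_1-1,\qquad c_a=\frac{r^*-\beta}{1+r^*}.
$$

Then $(1+r)g_1=r-\beta$ and $(1+r)g_2=r-1-2\beta$. All reachable odds are at most $1$, so $A_j^2<0$ at all reachable states. By (EC.9), the oracle tells us whether $A_1^1<0$.

Write $Y_t(r)=(1+r)A^1_{t+1}(\pi)$. At odds $0$ we have $A_j^1=-\beta$, which contributes nothing to the expectation in (EC.8). Thus $Y_n(r)=r-\beta$ and

$$
Y_t(r)=r-\beta+p\sum_{k,b}\min\big\{Y_{t+1}(r\ell\lambda_{k,b})^+,\ c_a(1+r\ell\lambda_{k,b})\big\}.
$$

Induction gives $r-\beta\le Y_t(r)\le(J-t)r$. After $t$ signals the odds lie in $[R_t,2R_t]$, and $\beta\le R_1/80$. For $1\le t<n$ we therefore have

$$
0<Y_t(r)\le2JR_{n-1}=R_n/40<c_a ,
$$

so neither truncation is active. After $n$ signals,

$$
\min\{Y_n(r)^+,c_a(1+r)\}=r-\beta-\frac{1+\beta}{1+r^*}(r-r^*)^+ .
$$

Let $Z(r^*)=p^n\sum(r-r^*)^+$, where the sum runs over all sequences of $n$ signals and $r$ denotes their final odds. Unrolling the recursion gives

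$$
Y_0(r_0)=Jr_0-\beta\sum_{t=0}^n(2np)^t-\frac{1+\beta}{1+r^*}Z(r^*). \tag{EC.10}
$$

Since $0\le Z(r^*)\le r_0$, the right side is a decreasing affine function of $\beta$ with a root in $(0,Jr_0]$. Binary search with the oracle finds any polynomial number of bits of this root. For $r^*$ of polynomial length, $Z(r^*)$ has a known denominator of polynomial length. Solving (EC.10) for $Z(r^*)$ at the approximate root and rounding therefore recovers it exactly.

By (EC.6), for every integer $1\le i\le H$,

$$
Z\big(R_n(1+\eta(i-\tfrac12))\big)-Z\big(R_n(1+\eta i)\big)=\tfrac12p^nR_n\eta\cdot\#\{\text{sequences with label}\ge i\}.
$$

Using $i=C_n+T$ and $i=C_n+T+1$, we obtain the number of sequences with label exactly $C_n+T$.

In such a label, the terms $bw_k$ and $T$ together have absolute value at most $M/4$. Equality therefore forces the sum of the terms $(n+1)^k$ over the sequence to equal $\sum_{k=1}^n(n+1)^k$. Each index occurs at most $n$ times, so uniqueness of base-$(n+1)$ expansions forces each index to occur exactly once. The remaining condition is $\sum_kw_kb_k=T$. The number of sequences is thus $n!$ times the number of accepted inputs. □

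**Proof of Proposition 4.** Suppose the firm has not adjusted before period $j$. Multiplied by $1+r$, the value of any fixed policy is affine in $r$. The value of staying put, multiplied by $1+r$, is a maximum of such functions and is therefore convex. For each capacity level, the similarly scaled advantage of moving to that level over staying put is concave in $r$.

The finite points of $\Lambda_j$ at which this advantage is nonnegative form an interval. Polynomially many evaluations locate it: first find a maximizer by binary search on successive differences, and then search for the two endpoints. The point $\infty$ is evaluated separately.

Proceed backward in $j$, and store one interval for each period and capacity level. The stored intervals specify an optimal continuation policy that runs in polynomial time. When the odds first enter one of them, the firm moves to the best of the polynomially many levels. As in the proof of Proposition 5, the expected profit of this policy is a sum over types and cell sequences that a #P oracle evaluates exactly. This supplies all the required evaluations, including $L^a$ and $L^s$ in period 1. □
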